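# Isoperimetric Inequalities for Finite Products with Arbitrary Tails: Reduction to Level Sets of Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the isoperimetric problem for finite products of probability spaces, with no assumption on tails, moments or curvature. The factors are Riemannian manifolds with absolutely continuous measures, combined by any $\ell_q$ metric, or finite graphs, combined by the Cartesian product. For every set of measure $t\le 1/2$, we find two level sets of sums $\sum_k g_k(x_k)$ whose ratio of boundary to measure is at most a universal constant times any strict upper bound on that of the given set. One has positive measure at most $e^4t$. The other has measure between $ct$ and $t^c$, with $c>0$ universal. We also give a matching criterion that involves one factor at a time. For heavy-tailed factors with a known isoperimetric bound, this yields an inequality with a Gaussian regime and a one-big-jump regime, even if the variance or the mean is infinite. It determines the order of the isoperimetric profile of Weibull-type and Pareto-type products for all $n$, $t\le1/2$ and $q$, except at one critical tail index for each $q<2$.

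## 1. Introduction

Concentration inequalities allow a function of independent random variables to be handled much like a sum. The bounded difference inequality (McDiarmid, 1998) does this under a boundedness condition, which Kontorovich (2014) and Maurer & Pontil (2021) relaxed to light tails. Li & Liu (2024) considered heavy tails with finite variance, in particular for functions that are Lipschitz in the $\ell_1$ product metric. Their bounds combine a Gaussian term with the probability of one large coordinate. They point out that their method reaches neither infinite variance nor the dimension-free behavior of the Euclidean metric.

Behind all concentration bounds for Lipschitz functions lies the isoperimetric problem: which sets of a given probability have the least boundary? An isoperimetric inequality integrates to a concentration inequality, and it also controls functions whose gradient is small only on average. The converse fails, as a bounded space with a narrow neck shows. It is therefore natural to ask whether sums remain the worst case at this finer level.

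Previous answers concern particular profiles or metrics.

- For the Euclidean metric, Cheeger's inequality tensorizes (Bobkov & Houdré, 1997), as does Gaussian isoperimetry (Bobkov, 1997; Barthe & Maurey, 2000). Other results compare products with model spaces (Barthe, 2002; Morgan, 2006) or study when one-coordinate sets are optimal (Yu, 2026).
- Barthe (2004) treated infinite products with the supremum metric.
- Euclidean products of heavy-tailed laws were studied by Barthe et al. (2005) and Cattiaux et al. (2010). Feng (2026) gives related variance bounds.
- For graphs, there are exact solutions in special cases (Harper, 1966), general edge inequalities (Tillich, 2000; Diskin & Samotij, 2024), and spectral or asymptotic vertex inequalities (Bobkov et al., 2000; Alon et al., 1998).

We know of no earlier result that describes near-minimizers of the boundary measure, with universal constants, for an arbitrary finite product and every $\ell_q$ metric.

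Theorem 3.1 gives such a description for products of weighted manifolds or finite graphs. Level sets of sums minimize the ratio of boundary to measure up to a universal constant, provided the measure $t$ may be replaced by one in $(0,e^4t]$, or alternatively by one in $[ct,t^c]$. Theorem 3.2 reduces the problem, in the same sense, to a separate optimization on each factor. From it we derive an isoperimetric form of the two-regime bound, assuming an isoperimetric inequality on each factor. This bound is optimal, up to the same change of measure, for all symmetric laws with $C^1$ log-convex tails.

Section 2 fixes notation and Section 3 states the results. Section 4 applies them to gradient-dependent concentration and to powers of graphs, and Section 5 concludes. The Appendix contains the proofs.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent coordinates, where $X_k$ has law $\mu_k$ on $\mathcal X_k$. Write $P=\mu_1\otimes\dots\otimes\mu_n$, with expectation $\mathbb E$. The letters $c,C$ denote positive universal constants, and $q,r\in[1,\infty]$ satisfy $1/q+1/r=1$. We work in either of two settings.

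**(M) Manifolds.** Each $\mathcal X_k$ is a connected Riemannian manifold, for example $\mathbb R^d$, with distance $d_k$. Each $\mu_k$ is absolutely continuous. The exponent $q$ is arbitrary, and $\rho(x,y)=\|(d_k(x_k,y_k))_k\|_q$. For a Borel set $A$, put $A^\epsilon=\{\rho(\cdot,A)<\epsilon\}$ and
$$P^+(A)=\liminf_{\epsilon\downarrow0}\epsilon^{-1}P(A^\epsilon\setminus A).$$
For Lipschitz $f$, put $D_kf=|\nabla_kf|$, which is defined almost everywhere.

**(G) Graphs.** Each $\mathcal X_k$ is a finite graph, $\mu_k$ has full support, and $q=1$. Here $P^+(A)$ is the measure of the set of vertices of $A$ that have a neighbor outside $A$ in the Cartesian product. We put $D_kf(x)=\max_y(f(x)-f(y))_+$, where $y$ ranges over $x$ and its neighbors in direction $k$. Every function counts as Lipschitz.

In both settings $Df=\|(D_kf)_k\|_r$, and $\mu_k^+$ denotes the boundary measure on a single factor.

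**Definition 2.1.** The *expansion* of a set $A$ of positive measure is $\phi(A)=P^+(A)/P(A)$. The *isoperimetric profile* is $I(t)=\inf\{P^+(A):P(A)=t\}$. A *half-space* is a set $\{x:\sum_kg_k(x_k)>0\}$ with Lipschitz functions $g_k:\mathcal X_k\to\mathbb R$.

A *density* on $\mathcal X_k$ means a bounded Lipschitz function $h\ge0$ with $\int h\,d\mu_k=1$. Let $\psi(v)=\min(v^r,v)$ if $r<\infty$, and $\psi(v)=v\,\mathbb I(v\ge1)$ if $r=\infty$.

**Definition 2.2.** For a density $h$ on $\mathcal X_k$, $0\le\theta<1$ and $L>0$, put
$$S_\theta(h)=-\log\int h^{1-\theta}d\mu_k,\qquad J_L(h)=\int_{\{h>0\}}\psi\Big(\frac{D_kh}{Lh}\Big)h\,d\mu_k .$$
For $M\ge1$, put
$$\Lambda_k(\theta,L,M)=\sup\{S_\theta(h)-J_L(h):\ h\le M,\ J_L(h)\le1\},\qquad \Lambda=\sum_{k=1}^n\Lambda_k .$$

The quantity $S_\theta/\theta$ is a Rényi divergence, and $J_L$ measures how steep $h$ is. We have $0\le S_\theta(h)\le\theta\log M$ whenever $h\le M$. The choice $h=1$ shows that $\Lambda_k\ge0$.

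For a measure $t\in(0,1/2]$, we always write $p=\log(1/t)$.

## 3. Results

Section 3.1 treats arbitrary factors. Section 3.2 specializes to heavy tails, and Section 3.3 gives matching upper bounds.

### 3.1. Main Results

**Theorem 3.1.** *In setting (M) or (G), let $P(A)=t\in(0,1/2]$ and $\phi(A)<B$. Then there are half-spaces $H_-$ and $H_+$ with*
$$0<P(H_-)\le e^4t,\qquad ct\le P(H_+)\le t^c,\qquad \phi(H_\pm)\le CB .$$

Several comments are in order.

(1) The constants do not depend on $n$, $q$, $t$ or the factors, which may all be different. We have not tried to optimize them.

(2) Let $\phi_*(t)=\inf\{\phi(A):0<P(A)\le t\}$ be the small-set expansion profile, and let $\phi_*^{\mathcal H}$ be the same infimum over half-spaces. The set $H_-$ gives
$$c\,\phi_*^{\mathcal H}(e^4t)\le\phi_*(t)\le\phi_*^{\mathcal H}(t),\qquad 0<t\le1/2 .$$

(3) For heavy tails $\phi_*$ typically vanishes, and $H_+$ is the informative set. If $\phi(H)\ge\varphi(P(H))$ for all half-spaces with $0<P(H)<1$, then $I(t)\ge ct\inf_{[ct,t^c]}\varphi$. This loses only a constant for $\varphi(t)=t^a$ with $a\geq 0$, for powers of $\log(1/t)$, and for minima of such functions.

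(4) The theorem brackets the measure of $A$ with two half-spaces. We do not know whether one can always find a single half-space with measure in $[ct,Ct]$.

Theorem 3.1 follows from a criterion in which the factors appear separately.

**Theorem 3.2.** *In setting (M) or (G), let $t\in(0,1/2]$ and $L>0$, and consider the inequality*
$$\Lambda(\theta,L,M)\ge\theta p-\tfrac1{10}.\tag{1}$$

*(i) If some set $A$ has $P(A)=t$ and $\phi(A)<10^{-6}L$, then (1) holds for all $\theta\in(0,1/2]$ and all $M\ge(200/t)^{1/(1-\theta)}$.*

*(ii) If, for some finite $M$, (1) holds for all $\theta\in(0,1/2]$, then some half-space has $0<P(H)\le e^4t$ and $\phi(H)\le16L$.*

*(iii) If (1) holds for $\theta=1/(3p)$ and $M=10^5/t$, then some half-space has $ct\le P(H)\le t^c$ and $\phi(H)\le CL$.*

The parameters in (iii) are allowed in (i), since $1/(3p)<1/2$ and $200^2e^{2/3}<10^5$. This gives a convenient test:
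$$\Lambda\Big(\frac1{3p},L,\frac{10^5}t\Big)\le\frac15\quad\Longrightarrow\quad I(t)\ge10^{-6}Lt.\tag{2}$$
The cap $M$ takes the place of the truncation level in Li & Liu (2024). It truncates likelihood ratios instead of random variables, and part (iii) is a converse to the resulting test.

### 3.2. Heavy-tailed Distributions

We describe the factors by a nonincreasing function $\ell:(0,1/2]\to(0,\infty)$ such that
$$\mu_k^+(E)\ge\frac{\mu_k(E)}{\ell(\mu_k(E))}\quad\text{for all $k$ and all Borel $E$ with }0<\mu_k(E)\le\tfrac12.\tag{3}$$
A constant $\ell$ is Cheeger's inequality, and heavier tails correspond to faster growth at $0$. For $q<2$, define $s\ge2$ by $1/s=1/q-1/2$, and put
$$R(t,u)=\ell(u)+\frac1{\sqrt p}\Big(n\int_u^{1/2}\ell(v)^s\,dv\Big)^{1/s}.$$
For $q\ge2$, put $R(t,u)=\ell(u)$.

**Theorem 3.3.** *In setting (M), assume (3). Then for all $q\in[1,\infty]$ and $t\in(0,1/2]$,*
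$$I(t)\ge\frac{ct}{R(t,u_0)},\qquad u_0=10^{-7}\,\frac tn .$$

Two comments help to place this bound.

(1) The first term of $R$ corresponds to one large coordinate. The second corresponds to the Gaussian fluctuations of many coordinates. For the $\ell_1$ metric we have $s=2$, and the integral plays the role of a truncated variance.

(2) For $q=2$ and the standard heavy-tailed laws, such bounds are due to Cattiaux et al. (2010). The main new case is $q<2$. Comparing norms with the Euclidean case would give the product $n^{1/s}\ell(u_0)$ in place of the sum $R$.

### 3.3. Refined Results

Let all factors equal a symmetric law $\mu$ on $\mathbb R$ with
$$\mu(x,\infty)=\tfrac12e^{-N(x)},\qquad x\ge0,\tag{4}$$
where $N$ is concave and $C^1$ on $[0,\infty)$, $N(0)=0$, and $N$ increases to infinity. Define $x_u$ by $\mu(x_u,\infty)=u$, and put $\ell(u)=1/N'(x_u)$.

**Theorem 3.4.** *Assume (4), and let $q\in[1,\infty]$, $t\in(0,1/2]$ and $u_1=u_0/4$. Every set of measure $t$ has $\phi(A)\ge c/R(t,u_1)$. Some half-space with $ct\le P(H)\le t^c$ has $\phi(H)\le C/R(t,u_1)$.*

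For the usual families, the measure can be matched exactly.

**Corollary 3.5.** *Assume (4), and let $n\ge1$, $q\in[1,\infty]$ and $t\in(0,1/2]$.*

*(i) If $N(x)=(1+x)^{1/\vartheta}-1$ with $\vartheta\ge1$, then*
$$I(t)\asymp t\min\Big\{\log^{1-\vartheta}(n/t),\ n^{1/2-1/q}\sqrt{\log(1/t)}\Big\}.$$

*(ii) If $N(x)=\alpha\log(1+x)$ with $\alpha>0$ and $1/\alpha\ne1/q-1/2$, then*
$$I(t)\asymp t\min\Big\{(t/n)^{1/\alpha},\ n^{1/2-1/q}\sqrt{\log(1/t)}\Big\}.$$

*The implied constants depend only on $q$ and on $\vartheta$ or $\alpha$.*

Part (ii) includes infinite variance and infinite mean. The excluded index $\alpha=s$ is the one at which the Gaussian regime disappears, and it equals $2$ for the $\ell_1$ metric. Theorem 3.4 still applies there, with
$$R(t,u_1)\asymp(n/t)^{1/\alpha}+p^{-1/2}\big(n\log(n/t)\big)^{1/\alpha}.$$

We close the section with the ideas of the proof. We condition $P$ on a smoothed version of $A$ and reveal the coordinates in turn, as in Marton (1986). A stopping argument, in the spirit of Lépingle (1978), shows that the conditional densities have small total cost $J_L$ with high probability. A supermartingale, truncated at a quantile set by this cost, then gives (1). Conversely, products of near-optimal densities have half-spaces as level sets. To keep their measure above $ct$, we use the splitting argument of Hoffmann-Jørgensen (1974).

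## 4. Applications

### 4.1. Gradient-Dependent Concentration and Algorithmic Stability

In setting (M), let
$$\bar D_\delta(f)=\delta^{-1}\sup\{\mathbb E[Df;E]:P(E)\le\delta\}.$$
This is the average of $Df$ over the worst $\delta$-fraction of samples. It is at most the Lipschitz constant of $f$, and it can be arbitrarily smaller.

**Theorem 4.1.** *In setting (M), assume (3) with $\ell(u)=b\,u^{-1/\alpha}$, where $b,\alpha>0$ and $1/\alpha\ne1/q-1/2$. Let $f$ be Lipschitz and $\delta\in(0,1/2]$. With probability at least $1-\delta$,*
$$f(X)\le\operatorname{Med}f+C_{\alpha,q}\,b\,\bar D_\delta(f)\Big(n^{1/q-1/2}\sqrt{\log(1/\delta)}+(n/\delta)^{1/\alpha}\Big).$$

The assumption holds for the laws in Corollary 3.5(ii). It also holds for every absolutely continuous $(-1/\alpha)$-concave law on $\mathbb R^d$, such as a multivariate Student law (Bobkov, 2007).

Take $q=1$, and let $f$ be the generalization gap of a learning algorithm. Then $Df=\max_k|\nabla_kf|$ is the sensitivity of the gap to the most influential observation. The stability bounds of Kontorovich (2014), Maurer & Pontil (2021) and Li & Liu (2024) use a uniform bound on this sensitivity. Theorem 4.1 uses only its tail average and allows infinite variance. In exchange it requires (3), which is stronger than a tail condition.

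### 4.2. Vertex Expansion of Graph Powers

Let $G$ be a finite connected graph of diameter $\Delta\ge1$, with a probability measure $\mu$ whose smallest mass is $\mu_*>0$. Its spread constant $\sigma^2$ is the largest variance of a $1$-Lipschitz function. Alon et al. (1998) showed that $\sigma^2$ governs enlargements in $G^n$ by distances $d$ with $\sqrt n\ll d\ll n$. It also governs the boundary itself.

**Theorem 4.2.** *Let $t\in(0,1/2]$, and suppose that $\gamma=\sqrt{p/(n\sigma^2)}\le\mu_*/(4\Delta^2)$. Every $A\subset G^n$ of measure $t$ has $\phi(A)\ge c\gamma$. Some half-space with $ct\le P(H)\le t^c$ has $\phi(H)\le C\gamma$. The constants do not depend on $G$ or $\mu$.*

## 5. Conclusion

In finite products of weighted manifolds or graphs, level sets of sums have nearly minimal expansion, within the ranges of measure given in Theorem 3.1. For heavy-tailed factors satisfying (3), the Gaussian and one-big-jump regimes are already present at the level of boundary measure. It remains open whether a single half-space can always match both the measure and the boundary of a given set up to constants.

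## A. Proofs of Section 3

### A.1. Some necessary tools

The following facts hold in both settings for bounded Lipschitz functions. Pointwise statements are meant almost everywhere.

**(a) Co-area.** We have $\int P^+(f>v)\,dv\le\mathbb E\,Df$.

In (G) this is an identity, because $x$ is a boundary vertex of $\{f>v\}$ for an interval of levels of length $Df(x)$. Bobkov & Houdré (1997, Lemma 3.1) prove it for Lipschitz functions on metric probability spaces, with $Df(x)$ replaced by $\limsup_{y\to x}|f(y)-f(x)|/\rho(x,y)$. In (M), the two agree almost everywhere by Rademacher's theorem.

In (M), applying (a) to the truncations $(f\vee a)\wedge b$ compares two measures on all intervals. Hence, for Borel $\omega\ge0$,
$$\int\omega(v)P^+(f>v)\,dv\le\mathbb E[\omega(f)Df].\tag{5}$$

**(b) Approximation.** If $P^+(A)<B$, there is a Lipschitz $f$ with $\mathbb I_A\le f\le1$, $\mathbb E\,Df<B$, and $\mathbb Ef$ arbitrarily close to $P(A)$. In (G), take $f=\mathbb I_A$. In (M), take $(1-\rho(\cdot,A)/\epsilon)_+$ along a sequence realizing the lower limit.

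**(c) Averaging.** We have $D_k\mathbb E[f\mid X_1,\dots,X_k]\le\mathbb E[D_kf\mid X_1,\dots,X_k]$, by Jensen's inequality.

**(d) Chain rules.** Let $h\ge0$. Then $D_kh=0$ on $\{h=0\}$, and $D_k(h-z)_+\le\mathbb I(h>z)D_kh$. If $\Theta$ is positive and nondecreasing on $(0,\infty)$, $\Theta(0)=0$, and $\Theta(v)/v^2$ is nonincreasing, then
$$D_k\Theta(h)/\Theta(h)\le2D_kh/h\quad\text{on }\{h>0\}.$$
In (G) this follows from $1-y^2\le2(1-y)$.

We also use three elementary inequalities. Since $\psi(v)/v$ is nondecreasing, $\psi(v/4)\le\psi(v)/4$. Separating the coordinates below $1$ from the others gives $\|v\|_r\le1+\sum_k\psi(v_k)$ for nonnegative vectors. Finally, $v\wedge a\le a^\theta v^{1-\theta}$. For a product of densities $F(x)=\prod_kh_k(x_k)$, the last two yield
$$\mathbb E\,DF\le L\Big(1+\sum_kJ_L(h_k)\Big),\qquad \mathbb E(F-a)_+\ge1-a^\theta e^{-\sum_kS_\theta(h_k)}.\tag{6}$$
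For $v>0$, the set $\{F>v\}$ has measure at most $1/v$. It is a half-space, because each $\log h_k$ may be cut off below at a sufficiently negative level without changing the set.

**Lemma A.1.** *Let $F$ be bounded and Lipschitz with $\mathbb E\,DF\le B$. If $0\le a<b$ and $\int_a^bP(F>v)\,dv\ge m>0$, then some $v\in(a,b)$ satisfies $P(F>v)\ge m/(2b)$ and $\phi(\{F>v\})\le2B/m$.*

*Proof.* The levels with $P(F>v)<m/(2b)$ contribute at most $m/2$ to the integral. If all other levels had expansion above $2B/m$, then (a) would give $\mathbb E\,DF>B$. ∎

Let $f\ge0$ be bounded and Lipschitz with $\mathbb Ef=1$. Put
$$Q=fP,\qquad Z_k=\mathbb E[f\mid X_1,\dots,X_k],\qquad h_k=Z_k(X_1,\dots,X_{k-1},\cdot)/Z_{k-1}.\tag{7}$$
Under $Q$, $h_k$ is almost surely a density. It is the conditional density of $X_k$ given the past, and $\prod_kh_k(X_k)=f(X)$.

**Lemma A.2.** *In the notation (7), for all $L,\epsilon>0$,*
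$$Q\Big(\sum_kJ_L(h_k)>\epsilon\Big)\le\frac{2\,\mathbb E\,Df}{L}\Big(1+\frac1\epsilon\Big).$$

*Proof.* Reading $0/0$ as $0$, put
$$\xi_k=\frac{D_kZ_k}{LZ_k},\qquad \chi_k=\mathbb I\Big(\sum_{i<k}\psi(\xi_i)\le1\Big),\qquad a_k=\chi_k\frac{\psi(\xi_k)}{\xi_k}\in[0,1].$$
For $q<\infty$ we have $a_k^q\le\chi_k\min(\psi(\xi_k),1)$, and these terms sum to at most $2$. Thus $\|a\|_q\le2$ for every $q$.

The weight $a_k$ depends only on $X_1,\dots,X_k$. Hölder's inequality and (c) therefore give
$$2\,\mathbb E\,Df\ge\sum_k\mathbb E[a_kD_kZ_k]=L\,\mathbb E_Q\sum_k\chi_k\psi(\xi_k)=L\,\mathbb E_Q\sum_k\chi_kJ_L(h_k).$$
The last step uses that $\chi_k$ depends only on $X_1,\dots,X_{k-1}$.

If some $\chi_k$ vanishes, then $\sum_k\chi_k\psi(\xi_k)>1$. Otherwise $\sum_k\chi_kJ_L(h_k)=\sum_kJ_L(h_k)$. Markov's inequality, applied to each case, proves the claim. ∎

**Lemma A.3.** *Let $\theta\in(0,1/2]$ and $\lambda=\Lambda_k(\theta,L,M)$. Let $h$ be a density with $h^{1/(1-\theta)}\le M$, and put*
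$$\nu=h\mu_k,\quad j=J_{L/8}(h),\quad W=(e^{-\lambda}h^\theta)^{1/(1-\theta)},\quad K=\min\{v\ge0:\nu(W>v)\le j\}.$$
*Then $\int\sqrt{W\wedge K}\,d\nu\le e^j$.*

*Proof.* Put $w=W\wedge K$, $z=\int w\,d\nu$ and $V=\int(\sqrt w-1)^2d\nu$. If $z\le1$, the Cauchy–Schwarz inequality gives the claim.

Suppose $z>1$. Then $K>0$, so $\nu(w=K)\ge j$. Since $K\le2+2(\sqrt K-1)^2$,
$$Kj\le z\qquad\text{and}\qquad Kj\le2j+2V.$$

The function $g=wh/z$ is a density with $g\le h^{1/(1-\theta)}\le M$. By (d), $D_kg/g\le2D_kh/h$, so
$$J_L(g)\le\frac{Kj}{4z}\le1 .$$
Moreover $(wh)^{1-\theta}\le e^{-\lambda}h$, which gives $S_\theta(g)\ge\lambda+(1-\theta)\log z$. The definition of $\lambda$ now forces $(1-\theta)\log z\le Kj/(4z)$. Consequently
$$z-1\le z\log z\le Kj/2\le j+V .$$
Hence $2\int\sqrt w\,d\nu=1+z-V\le2+j$. ∎

**Lemma A.4.** *Let $t\in(0,1/2]$, $\theta=1/(3p)$, $M=10^5/t$ and $\varepsilon_0=1/20000$. Suppose that densities $h_k\le M$, on some of the factors, satisfy $\sum_kS_\theta(h_k)\ge\varepsilon_0$ and $\sum_kJ_L(h_k)\le2$. Then some half-space has $ct\le P(H)\le t^c$ and $\phi(H)\le CL$.*

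*Proof.* If some $S_\theta(h_k)\ge\varepsilon_0$, keep only that density. Otherwise keep a subfamily with $\varepsilon_0\le\sum_kS_\theta(h_k)\le2\varepsilon_0$. Let $F$ be the product of the retained densities, and put $\nu=FP$ and $a=t^{-3\varepsilon_0/2}$. By (6),
$$\mathbb E\,DF\le3L,\qquad\mathbb E(F-a)_+\ge1-e^{-\varepsilon_0/2}\ge\varepsilon_0/3 .$$

*Case 1: $\mathbb E(F-M)_+\le\varepsilon_0/6$.* This includes the case of a single density. Apply Lemma A.1 on $(a,M)$ with $m=\varepsilon_0/6$. It gives a half-space with measure in $[\varepsilon_0/(12M),1/a]$ and expansion at most $36L/\varepsilon_0$.

*Case 2: $\mathbb E(F-M)_+>\varepsilon_0/6$.* Then $\nu(F>M)>\varepsilon_0/6$ and $\sum_kS_\theta(h_k)\le2\varepsilon_0$. The function
$$\Phi(v)=\theta+(1-\theta)v-v^{1-\theta}\tag{8}$$
is convex and nonnegative. Put $z=4t^{-1/3}$. Since $4^{-\theta}\le1-\theta$, for $v\ge z$ we have
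$$\Phi(v)\ge(1-\theta)(1-e^{-1/9})v\ge v/20 .$$
In particular,
$$\sum_k\nu(h_k>z)\le20\sum_k\big(1-e^{-S_\theta(h_k)}\big)\le40\varepsilon_0.\tag{9}$$

The partial products $F_k$ form a $P$-martingale. Let $\tau$ be the first index with $F_k>z$. Optional stopping gives
$$\nu(\tau<\infty)=\mathbb E[F_\tau;\tau<\infty]\le20\,\mathbb E\,\Phi(F)\le40\varepsilon_0 .$$
The same bound holds for products starting at any later index.

Suppose that $F>M\ge2z^3$ and that all $h_k\le2z$. Then $\tau<\infty$, $F_\tau\le2z^2$, and the product of the factors after $\tau$ exceeds $z$. The coordinates are independent under $\nu$, so this event has $\nu$-probability at most $(40\varepsilon_0)^2\le\varepsilon_0/12$. It follows that $\sum_k\nu(h_k>2z)\ge\varepsilon_0/12$.

Now put $U=\sum_k(h_k-z)_+$, whose level sets are half-spaces. The last bound and (9) give
$$\varepsilon_0/24\le\mathbb EU\le1,\qquad P(U>0)\le1/z\le t^{1/3}.$$
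By (d) and $v\le1+\psi(v)$,
$$\mathbb E\,DU\le L\sum_k\big(\nu(h_k>z)+J_L(h_k)\big)\le3L .$$
Independence gives $\mathbb EU^2\le(\mathbb EU)^2+M\,\mathbb EU\le2M\,\mathbb EU$. Therefore $\mathbb E(U-M)_+\le\mathbb EU^2/(4M)\le\mathbb EU/2$. Lemma A.1, applied to $U$ on $(0,M)$ with $m=\varepsilon_0/48$, gives the required half-space. ∎

### A.2. Proof of Theorem 3.1

Apply Theorem 3.2(i) with $L=10^6B$. Part (ii) with $M=(200/t)^2$ gives $H_-$, and part (iii) gives $H_+$. ∎

### A.3. Proof of Theorem 3.2

**(i)** Put $\epsilon=1/200$. By (b), choose $f_0$ with $\mathbb I_A\le f_0\le1$, $\mathbb E\,Df_0<10^{-6}Lt$ and $t'=\mathbb Ef_0\le(1+\epsilon)t$. Use the notation (7) for $f=f_0/t'$, and put $j_k=J_{L/8}(h_k)$.

Each of the following events has $Q$-probability at most $\epsilon$.

- The event $X\notin A$, because $Q(A)=t/t'$.
- The event $\sum_kj_k>\epsilon$, by Lemma A.2, because $16\cdot10^{-6}\cdot201<\epsilon$.
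- The event $\min_kZ_k<\epsilon$. Indeed, if $\tau$ is the first such index, then $Q(\tau=k)=\mathbb E[Z_k;\tau=k]\le\epsilon P(\tau=k)$.

Let $e_k$ be the indicator that $Z_{k-1}\ge\epsilon$ and $j_1+\dots+j_k\le\epsilon$. It depends only on $X_1,\dots,X_{k-1}$. If $e_k=1$, then $h_k\le200/t$, so Lemma A.3 applies to $h_k$. Denote the resulting function and level by $W_k$ and $K_k$. Successive conditioning shows that
$$Y=\prod_{k:\,e_k=1}e^{-j_k}\sqrt{W_k(X_k)\wedge K_k}$$
satisfies $\mathbb E_QY\le1$. Also,
$$Q\big(\exists k:\ e_k=1,\ W_k(X_k)>K_k\big)\le\mathbb E_Q\sum_ke_kj_k\le\epsilon .$$

Outside these four events, all $e_k=1$, no truncation occurs, and $\prod_kh_k(X_k)=1/t'$. Hence
$$1\ge\mathbb E_QY\ge(1-4\epsilon)e^{-\epsilon}\big(e^{-\Lambda}(t')^{-\theta}\big)^{1/(2-2\theta)}.$$
Taking logarithms gives $\theta\log(1/t')\le\Lambda+12\epsilon$. Thus $\theta p\le\Lambda+13\epsilon\le\Lambda+1/10$.

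**(ii)** We may enlarge $M$, so assume $M\ge2$. Consider families $\mathbf h=(h_k)$ with $h_k\le M$ and $J_L(h_k)\le1$. Write $S_\theta(\mathbf h)$ and $J(\mathbf h)$ for the sums of $S_\theta(h_k)$ and $J_L(h_k)$. The deficit
$$\operatorname{def}_\theta(\mathbf h)=\Lambda(\theta,L,M)-S_\theta(\mathbf h)+J(\mathbf h)$$
is a sum of nonnegative terms, one for each factor.

The function $\theta\mapsto S_\theta(h_k)$ is concave on $[0,1)$ and lies between $0$ and $\theta\log M$. It is therefore $(\log M)$-Lipschitz on $[0,1/2]$. So the deficit is $(2n\log M)$-Lipschitz there, uniformly in $\mathbf h$.

Take a grid $0=\theta_0<\dots<\theta_m=1/2$ of mesh at most $1/(8n\log M)$. Let $\mathbf h^0=(1,\dots,1)$, which has deficit $0$ at $\theta_0$. For $i\ge1$, choose $\mathbf h^i$ with $\operatorname{def}_{\theta_i}(\mathbf h^i)\le1/4$. Then $\operatorname{def}_{\theta_i}(\mathbf h^{i-1})\le1/2$.

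Pass from $\mathbf h^{i-1}$ to $\mathbf h^i$ one factor at a time. Every intermediate family has deficit at most $3/4$ at $\theta=\theta_i$. By (1), it satisfies
$$S_\theta(\mathbf h)\ge\theta p-1+J(\mathbf h).$$

Along the whole sequence, $J$ starts at $0$ and changes by at most $1$ per step. Stop when it first reaches $2$. If it never does, stop at the end, where $\theta=1/2$. In both cases,
$$J(\mathbf h)\le3,\qquad S_\theta(\mathbf h)\ge\theta(p-4)+1 .$$
For $F=\prod_kh_k$ and $a=e^{p-4}$, (6) gives $\mathbb E\,DF\le4L$ and $\mathbb E(F-a)_+\ge1/2$. Lemma A.1 with $b=\sup F$ gives a half-space of positive measure at most $1/a=e^4t$ and expansion at most $16L$.

**(iii)** Here $\Lambda\ge7/30$. Choose densities $h_k\le M$ with $J_L(h_k)\le1$ and $\sum_k(S_\theta(h_k)-J_L(h_k))\ge1/5$. Discard those with $S_\theta(h_k)<J_L(h_k)$.

If the remaining costs sum to at most $2$, apply Lemma A.4. Otherwise choose a subfamily whose costs sum to a number in $[1,2]$. Its values $S_\theta(h_k)$ sum to at least $1$, so Lemma A.4 again applies. ∎

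### A.4. Proof of Theorem 3.3

Put $R=R(t,u_0)$, $\eta=10^{-3}$, $L=\eta/R$, $\theta=1/(3p)$ and $M=10^5/t$. Then $u_0M=1/(100n)$. Fix a factor $\mu=\mu_k$ and a density $h\le M$ with $J_L(h)\le1$. By (2), it suffices to prove
$$S_\theta(h)\le J_L(h)+\frac1{5n}.\tag{10}$$

*Step 1: a weighted inequality.* Let $m$ be a median of $h$. Define $\beta(v)=\mu(h\ge v)$ for $v>m$, $\beta(v)=\mu(h\le v)$ for $v<m$, and $\beta(m)=1/2$. Put $\lambda(v)=\ell(\beta(v)\vee u_0)$, so that $\lambda\le R$.

By (3), $\beta(v)\le u_0+\lambda(v)\mu^+(h>v)$ for almost every $v>m$. The same holds with $\{h<v\}$ for $v<m$. Let $\Psi$ be Lipschitz on $[0,M]$, decreasing before $m$ and increasing after $m$, with $\Psi(m)=0$. Applying (5) to $h$ and $-h$ gives
$$\int\Psi(h)\,d\mu=\int_0^M|\Psi'|\beta\,dv\le u_0M\|\Psi'\|_\infty+\int|\Psi'(h)|\,\lambda(h)\,|\nabla h|\,d\mu.\tag{11}$$

First take $\Psi(v)=|v-m|$. Since $\int|\nabla h|\,d\mu\le2L$, we get $|1-m|\le u_0M+2\eta$. Hence $1/2\le m\le3/2$.

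*Step 2: entropy.* From now on, take
$$\Psi(v)=\begin{cases}(m-v)^2/m,&v\le m,\\ v\log(v/m)-v+m,&v\ge m,\end{cases}\qquad T=\theta\int\Psi(h)\,d\mu .$$
We have $\Psi(v)\ge v\log(v/m)-v+m$ everywhere. By Jensen's inequality,
$$S_\theta(h)\le\theta\int h\log h\,d\mu\le T .$$
Also, $\theta\|\Psi'\|_\infty\le\theta\log(2M)\le7$.

Put $\bar q=\min(q,2)$ and $y=2L\theta|\Psi'(h)|\lambda(h)$, so that $y\le14\eta\le1$. For every $\xi\ge0$ we have $\xi y\le\psi(\xi)+y^{\bar q}$. This is immediate if $\xi\ge1$, and it follows from Young's inequality otherwise. Taking $\xi=|\nabla h|/(Lh)$ in (11) gives
$$2T\le\frac{0.14}n+J_L(h)+\int hy^{\bar q}\,d\mu.\tag{12}$$

*Step 3: the last integral.* On $\{h\ge em\}$ we have $h\Psi'(h)\le e\Psi(h)$. There,
$$hy^{\bar q}\le hy\le2e\eta\,\theta\Psi(h)\le\theta\Psi(h).$$

On $\{h<em\}$ we have $h\le5$ and $\Psi'(h)^2\le8\Psi(h)$. Write $y=ab$ with
$$a=\sqrt\theta\,|\Psi'(h)|/10,\qquad b=20L\sqrt\theta\,\lambda(h)\le1 .$$
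Then $ha^2\le\theta\Psi(h)$. If $q\ge2$, then $y^2\le a^2$, so the integral in (12) is at most $T$.

If $q<2$, Young's inequality gives $y^q\le a^2+b^s$. Since $\mu(\beta(h)\le u)\le2u$ for $u<1/2$,
$$n\theta^{s/2}\int\lambda(h)^s\,d\mu\le2n\theta^{s/2}\int_0^{1/2}\ell(u\vee u_0)^s\,du\le4R^s .$$
Thus $5\int b^s\,d\mu\le20(20\eta)^s/n\le0.008/n$.

In both cases the integral in (12) is at most $T+0.008/n$. Hence $T\le J_L(h)+0.148/n$, which proves (10). ∎

### A.5. Proof of Theorem 3.4

The density of $\mu$ at $\pm x_u$ is $u/\ell(u)$, and it is nonincreasing in $|x|$.

*Lower bound.* Let $\mu(E)=u\in(0,1/2]$ and $\mu^+(E)<\infty$, so that $\mu(\bar E)=u$. The interval $[-x_{u/4},x_{u/4}]$ meets both $E$ and the complement of $\bar E$. For small $\epsilon$, it therefore contains a subset of $E^\epsilon\setminus E$ of length at least $\epsilon$. Thus $\mu^+(E)\ge u/(4\ell(u/4))$.

Apply Theorem 3.3 with the function $4\ell(u/4)$. The resulting value of $R$ is at most $8R(t,u_1)$.

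*One large coordinate.* The half-space $H=\{\max_kx_k>x_u\}$ satisfies
$$P(H)=1-(1-u)^n,\qquad P^+(H)\le nu/\ell(u).\tag{13}$$
For $u=u_1$, its measure lies in $[ct,t]$ and $\phi(H)\le2/\ell(u_1)$. This settles the case $q\ge2$.

*Many coordinates.* Let $q<2$. For the integers $i\ge1$ with $2^{-i}\ge u_1$, put
$$\ell_i=\ell(2^{-i}),\qquad\Gamma^s=n\sum_i2^{-i}\ell_i^s .$$
By monotonicity, $n\int_{u_1}^{1/2}\ell^s\le\Gamma^s+\ell(u_1)^s$. Hence $R(t,u_1)\le3\ell(u_1)+\Gamma/\sqrt p$. If $\Gamma<4\sqrt p\,\ell(u_1)$, the preceding half-space suffices. Assume the opposite, so that $R(t,u_1)\le2\Gamma/\sqrt p$.

For the same indices $i$, the shell $\{(i-1)\log2\le N(|x|)<i\log2\}$ has measure $2^{-i}$. On this shell define
$$g(x)=\operatorname{sgn}(x)\,\ell_i^{s/2}\sin\big(\pi N(|x|)/\log2\big),$$
and put $g=0$ elsewhere. The function $g$ is odd and Lipschitz. On the $i$-th shell, $|g'|\le5\ell_i^{s/2-1}=5\ell_i^{s/r}$. Since $N(|X_1|)$ is a standard exponential variable, $n\int g^2d\mu\ge\Gamma^s/3$.

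Let $h=1+\sqrt p\,\Gamma^{-s/2}g$. This is a density with $|h-1|\le\sqrt p\,\ell(u_1)/\Gamma\le1/4$. For $\theta=1/(3p)$, the function (8) satisfies $\Phi(v)\ge\theta(v-1)^2/6$ on $[3/4,5/4]$. Consequently
$$S_\theta(h)\ge\int\Phi(h)\,d\mu\ge\frac\theta6\int(h-1)^2d\mu,\tag{14}$$
and so $nS_\theta(h)\ge1/54$.

Take $L=14\sqrt p/\Gamma$. On the $i$-th shell, $|h'|/(Lh)\le\frac12(\ell_i/\Gamma)^{s/r}$. Hence $nJ_L(h)\le1$, and $J_L(h)=0$ if $r=\infty$. Lemma A.4, with $h$ on every factor, completes the proof. ∎

### A.6. Proof of Corollary 3.5

In (i), $\ell(u)=\vartheta(1+\log(1/(2u)))^{\vartheta-1}$. In (ii), $\ell(u)=\alpha^{-1}(2u)^{-1/\alpha}$.

Let $q<2$. The integral $\int_0^{1/2}\ell^s$ is finite in (i), and also in (ii) when $\alpha>s$. When $\alpha<s$, we have $\int_u^{1/2}\ell^s\lesssim u\ell(u)^s$. Thus, in every stated case, including $q\ge2$,
$$R(t,u_1)\lesssim\ell(t/n)+n^{1/q-1/2}p^{-1/2}.\tag{15}$$
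Theorem 3.4 gives the lower bounds.

For the first upper bound, choose $u$ in (13) so that $P(H)=t$. Then $t/n\le u\le\min(2t/n,1/2)$, and $I(t)\lesssim t/\ell(t/n)$.

For the second, let $g$ be the increasing map that sends $\mu$ to the standard normal law. Let $I_{\mathcal N}(u)$ be the normal density at its $u$-quantile, so that $cu\le I_{\mathcal N}(u)\le Cu\sqrt{\log(1/u)}$ for $u\le1/2$. Then
$$g'(\pm x_u)=\frac{u}{\ell(u)I_{\mathcal N}(u)}\le\frac C{\ell(1/2)}.$$
The function $n^{-1/2}\sum_kg(x_k)$ is standard normal under $P$. Its Lipschitz constant for $\rho$ is $\lesssim n^{1/2-1/q}$. Its upper level set of measure $t$ therefore has boundary measure $\lesssim n^{1/2-1/q}\,t\sqrt p$. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

Theorem 3.3 and the computation leading to (15) give
$$\frac t{I(t)}\le C_{\alpha,q}\,b\big((n/t)^{1/\alpha}+n^{1/q-1/2}p^{-1/2}\big).$$
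Let $y_i=\min\{y:P(f>y)\le2^{-i}\}$, so that $y_1$ is the smallest median. For $y\in(y_i,y_{i+1})$, the measure of $\{f>y\}$ lies in $(2^{-i-1},2^{-i}]$.

Let $1\le i<m=\lceil\log_2(1/\delta)\rceil$, and apply (a) to $(f\vee y_i)\wedge y_{i+1}$. Since $P$ has no atoms, $\bar D_u(f)$ is nonincreasing in $u$. We obtain
$$(y_{i+1}-y_i)\inf_{2^{-i-1}<t\le2^{-i}}I(t)\le\mathbb E[Df;f>y_i]\le2^{-i}\bar D_\delta(f).$$
Hence, after enlarging the constant,
$$y_{i+1}-y_i\le C_{\alpha,q}\,b\,\bar D_\delta(f)\big((n2^i)^{1/\alpha}+n^{1/q-1/2}i^{-1/2}\big).$$
Summing over $i$ and using $P(f>y_m)\le\delta$ proves the theorem. ∎

### B.2. Proof of Theorem 4.2

Put $L=\gamma/3$ and $\theta=1/(3p)$. Let $h$ be a density on $G$ with $J_L(h)\le1$, and let $\kappa=\max Dh$ be its Lipschitz constant. Then $\mu_*\kappa\le\int Dh\,d\mu\le2L$. Hence $\kappa\le1/(6\Delta^2)$ and $|h-1|\le1/6$. Moreover,
$$S_\theta(h)\le\theta\int h\log h\,d\mu\le\theta\operatorname{Var}_\mu(h)\le\theta\sigma^2\kappa^2 .$$

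If $\kappa\le2L$, this is at most $4/(27n)$. If $\kappa>2L$, a vertex at which $Dh=\kappa$ has $Dh/(Lh)>1$. In that case
$$J_L(h)\ge\mu_*\kappa/L\ge12\Delta^2\kappa\ge S_\theta(h).$$
Thus $\Lambda\le4/27<1/5$, and (2) gives the lower bound.

For the upper bound, take a centered $1$-Lipschitz function $g$ of variance $\sigma^2$, and put $h=1+\gamma g$. Then $|h-1|\le\gamma\Delta\le1/4$ and $J_{2\gamma}(h)=0$. By (14), $nS_\theta(h)\ge1/18$. Lemma A.4 with $L=2\gamma$ gives the required half-space. ∎
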